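# How Many Moment Conditions Does the Arellano-Bond LASSO Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arellano-Bond LASSO estimator is meant to avoid many-instrument bias in dynamic panels by selecting a few informative lags in each period. We show that, when the unit effects are heterogeneous, it does not select few. If $T/N\to0$, it keeps a fraction tending to one of all the moment conditions, over a wide range of possibly data-driven penalties. If $T/N$ has a positive limit, it keeps a positive fraction, which we determine exactly for Gaussian autoregressive regressors. This selection law gives the limit distribution of the estimator. The LASSO removes the bias generated by the last few periods, which is the whole bias of the Arellano-Bond estimator in a stationary model. When the error variance or the feedback changes over time, a first-order bias remains, and it can be arbitrarily many times larger than the bias without selection. Adding the running mean of the regressors to the first step, unpenalized, removes it.

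## 1. Introduction

Dynamic linear panel models are commonly estimated by transforming away the unit effects and using lagged regressors as instruments (Arellano and Bond, 1991; Arellano and Bover, 1995). With $N$ units and $T$ periods there are of order $T^2$ moment conditions. The resulting estimator (AB) has a bias comparable to its standard error when $T/N$ has a positive limit (Alvarez and Arellano, 2003). Chernozhukov, Fernández-Val, Huang and Wang (2024), henceforth CFHW, proposed to fit the instruments by a separate LASSO regression in each period. They motivate their estimator, AB-LASSO, by approximate sparsity, with about $\log N$ relevant lags per period.

We ask how many moment conditions this estimator actually selects. The answer is of order $T^2$, for the following reason. In a long panel, the forward orthogonal deviation of a regressor $X_{it}$ is close to $X_{it}-\mu_i$, where $\mu_i$ is its unit-specific mean. A cross-section regression on lagged levels can remove $\mu_i$ only by averaging lags. The weights of an average have $\ell_1$-norm one however many lags it uses, so the penalty does not favor short averages. Moreover, the residual variance of this regression is only of order $1/T$. A coefficient of size $1/T$ therefore has a $t$-ratio of order $\sqrt{N/T}$.

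Several strands of literature are related. Phillips (2026) expresses the bias of GMM in forward orthogonal deviations through the number of instruments in each period, for instruments chosen in advance. The weights of order $1/t$ in the population first step appear in the calculations of Alvarez and Arellano (2003), and Hayakawa (2009) uses deviations from past means as instruments. For LASSO instruments in cross sections, Belloni et al. (2012) give the first-order theory. Ma, Navjeevan and Salahub (2026) obtain a second-order theory under sparsity by combining Tibshirani and Taylor (2012) with Bellec and Zhang (2021), and we use the same two tools.

Exact limits for the size of the LASSO support are known for well-conditioned Gaussian designs (Miolane and Montanari, 2021; Celentano, Montanari and Wei, 2023). They do not apply here, because unit effects create eigenvalues of order $T$. That an $\ell_1$ penalty is ineffective on a simplex is also known (e.g., Li, Rangapuram and Slawski, 2020), and Slawski and Hein (2013) study the support of non-negative least squares under equicorrelation. The closest formula to ours is that of Kondor, Papp and Caccioli (2017), who count the assets in a long-only minimum variance portfolio by the replica method. It corresponds to the case of our law with independent regressors and no noise.

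We make three contributions. First, we prove without Gaussianity that AB-LASSO keeps almost all moment conditions when $T/N\to0$. Second, we find the exact limiting number selected in each period when $T/N\to\delta\in(0,\infty)$. The result allows several regressors, serial correlation, time-varying variances, and more instruments than units. Third, we derive the asymptotic bias of AB-LASSO from this law and show how to remove it. The bias can be nonzero under the conditions that CFHW place on the data generating process.

**Notation.** We write $|v|_r$ for the $\ell_r$-norm, $|v|_\Sigma^2=v^\top\Sigma v$, and $\|\cdot\|_2$ for the $L^2$-norm of a random variable. The $k$-th unit vector of $\mathbb R^d$ is $e_k$, and $y_+=\max(y,0)$. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$, $T$ or $t$. All limits are taken as $N,T\to\infty$.

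**Outline.** Section 2 describes the model and estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Model and Estimators

Consider the model
$$Y_{it}=\alpha_i+\gamma_t+X_{it}^\top\theta^0+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
where $X_{it}\in\mathbb R^d$ is predetermined, $d$ is fixed, and the effects are fixed parameters. The forward orthogonal deviation of a variable $Z_{it}$ is
$$\Delta Z_{it}=c_t\Big(Z_{it}-\frac1{T-t}\sum_{s>t}Z_{is}\Big),\qquad c_t^2=\frac{T-t}{T-t+1},$$
and $\Delta\widetilde Z_{it}$ is $\Delta Z_{it}$ minus its cross-section mean.

**Definition 2.1 (AB-LASSO; CFHW).**

1. For each $t\le T-1$ and $k\le d$, let $W_{it}$ be the $k$-th element of $\Delta\widetilde X_{it}$ and minimize
$$\sum_{i=1}^N\Big(W_{it}-\pi_{t0}-\sum_{s=1}^tX_{is}^\top\pi_{ts}\Big)^2+\lambda_t\sum_{s=1}^t\omega_{ts}|\pi_{ts}|_1.\tag{1}$$
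Collect the $d$ fitted values in $\widehat X_{it}$.
2. Compute $\widehat\theta=\big(\sum_{i,t}\widehat X_{it}\Delta\widetilde X_{it}^\top\big)^{-1}\sum_{i,t}\widehat X_{it}\Delta\widetilde Y_{it}$.

Setting $\lambda_t=0$ gives the one-step AB estimator $\widehat\theta_{AB}$.

Let $\widehat s_{tk}$ be the number of nonzero slopes in (1). There are $m=dT(T-1)/2$ moment conditions $\mathrm E(X_{is,l}\Delta\widetilde\varepsilon_{it})=0$, where $s\le t$ and $l\le d$. We call one *selected* if $X_{is,l}$ has a nonzero coefficient in at least one regression of period $t$. The number selected is $\widehat m$.

**Definition 2.2 (AB-LASSO-M).** The estimator $\widehat\theta_M$ is defined in the same way, except that $\bar X_{it}=t^{-1}\sum_{s\le t}X_{is}$ is added to (1) as an unpenalized regressor.

**Remark 2.1 (Unit Effects and Sparsity).** CFHW derive approximate sparsity in their Proposition 3.1 after normalizing the unit effects to zero. The intercept in (1) is common to all units, however, so it absorbs only their average. Our results are driven by the remaining dispersion. ∎

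## 3. Main Theorems

**Assumption 3.1 (Regressors).** $X_{it}=\mu_i+\gamma_t^X+u_{it}$, where $u_{it}$ is the causal solution of
$$u_{i,t+1}=Au_{it}+h_tv_{it}.$$

(i) The spectral radius of $A$ is less than one. The $v_{it}$ are i.i.d., centered and sub-Gaussian, with nonsingular variance.

(ii) $h_t=h(t_+/T)$ for a positive Lipschitz function $h$ on $[0,1]$.

(iii) The effects $\mu_i$ and $\gamma_t^X$ are fixed. The eigenvalues of the sample variance matrix of $\mu_1,\dots,\mu_N$ are bounded above and away from zero.

**Assumption 3.2 (Errors).** The pairs $(v_{it},\varepsilon_{it})$ are independent over $i$ and $t$, centered and jointly Gaussian, with $\operatorname{Var}(\varepsilon_{it})=\sigma^2(t/T)$ and $\operatorname{Cov}(h_tv_{it},\varepsilon_{it})=\kappa(t/T)$. The functions $\sigma>0$ and $\kappa$ are Lipschitz.

**Example 3.1 (Panel AR(1) Model).** Let $X_{it}=Y_{i,t-1}$ and $|\theta^0|<1$. Then $\mu_i=\alpha_i/(1-\theta^0)$, $A=\theta^0$, $h=\sigma$ and $\kappa=\sigma^2$. ∎

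**Example 3.2 (Changing Feedback).** Let $d=1$, $A=0$, $h=\sigma=\operatorname{Var}(v_{it})=1$ and $\kappa(x)=x$. Given the effects, each of $u_{it}$ and $\varepsilon_{it}$ is Gaussian white noise. Only the response of the treatment to last period's error changes over time. Assumptions 3.1 and 3.2 of CFHW hold. ∎

Let $\tilde u_{it}$ be the stationary process obtained with $h=1$. Write
$$\Gamma_l=\mathrm E(\tilde u_{il}\tilde u_{i0}^\top),\qquad \Lambda=\sum_{l\in\mathbb Z}\Gamma_l,\qquad H=(I-A)^{-1}.$$
The population residual in (1) has a standard deviation of order $\tau_t=\{1/t+1/(T-t)\}^{1/2}$, so we parametrize the penalty as
$$\lambda_t=L_t\tau_t\sqrt N .$$
The ideal penalty of CFHW, a quantile of the maximal score, corresponds to $L_t\asymp\sqrt{\log(1+t)}$. The next assumption allows this choice with any constant, and much larger ones.

**Assumption 3.3 (Penalty).** The $\lambda_t$ are non-random, $\omega_{ts}=1$, $L_t\gtrsim\sqrt{\log(1+t)}$, and $\max_tL_t=o(\sqrt N)$.

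### 3.1. Selection in Step 1

The first result needs neither Gaussianity nor non-random penalties.

**Theorem 3.1 (Almost All Moment Conditions Are Selected).** Let Assumption 3.1 hold and $T/N\to0$. Let the penalties and weights be non-negative and possibly data-dependent. Suppose that either

(a) $\omega_{ts}=1$ and $\max_tL_t=o_P(\sqrt N)$, or

(b) $\max_{s\le t}L_t\omega_{ts}=o_P(\sqrt{N/T})$.

Then $\widehat m/m\to_P1$.

If $T\log T=o(N)$, case (a) covers even the conservative choice $\lambda_t\asymp\sqrt{N\log(1+t)}$. Case (b) then covers the ideal penalty with arbitrary bounded weights.

When $T/N\to\delta>0$, the limit is described by a non-negative least squares problem for a stationary sequence. Fix $k$. Let $L^2$ be the space of square integrable functions of one unit's innovations $(v_s)_{s\in\mathbb Z}$, let $S$ be the time shift, and put $Z=\tilde u_{0,k}$. Define $\mathcal A\beta=\sum_l\Gamma_{l,kk}\,\beta\circ S^{-l}$ and
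$$\psi(z)=\max_{\beta\in L^2,\ \beta\ge0}\mathrm E\{2\beta(Z+z)-\beta\,\mathcal A\beta\},\qquad F(z)=\psi(z)-\tfrac12z\psi'(z).\tag{2}$$

**Lemma 3.1.** The function $\psi$ is convex and continuously differentiable, with $\psi'>0$, and $F>0$. As $z\to-\infty$, the functions $\psi$, $\psi'$ and $F$ tend to zero. As $z\to\infty$, $F(z)\to1$.

For $x\in(0,1)$ define
$$\Psi(z)=\delta\int_0^x\psi\Big(\frac z{h(y)}\Big)dy,\qquad \varsigma^2=\frac{\Lambda_{kk}}{\delta(1-x)^2}\int_x^1h^2(y)\,dy .$$
By Lemma 3.1, the left side of
$$\Psi(z)+\tfrac14\varsigma^2\Psi'(z)^2=1\tag{3}$$
increases continuously from $0$ to $\infty$. Let $z_k(x)$ be the unique root, and set
$$p_k(x)=\min\Big\{1,\ \delta\int_0^xF\Big(\frac{z_k(x)}{h(y)}\Big)dy\Big\}>0 .$$

**Theorem 3.2 (Selection Law).** Let Assumptions 3.1–3.3 hold and $T/N\to\delta\in(0,\infty)$.

(i) If $t/T\to x\in(0,1)$, then $\widehat s_{tk}/N\to_Pp_k(x)$.

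(ii) If $T-t$ is fixed, then $\widehat s_{tk}/N\to_P0$.

(iii) $p_k(x)/(\delta x)\to1$ as $\delta\to0$, and $p_k(x)\to0$ as $x\to1$.

(iv) $\widehat m/m$ is bounded away from zero in probability. If $d=1$, then $\widehat m/m\to_P(2/\delta)\int_0^1p_1(x)\,dx\in(0,1)$.

The limit does not depend on the penalty. Multiplying the ideal penalty by $N^{0.49}$, for instance, leaves it unchanged. Nor does it depend on the size of the dispersion in the unit effects.

**Example 3.3 (Closed Form).** In Example 3.2, $\mathcal A$ is the identity, so $\psi(z)=\mathrm E(Z+z)_+^2$ and $F=\Phi$. Equation (3) becomes
$$\delta x\{(1+z^2)\Phi(z)+z\phi(z)\}+\frac{\delta x^2}{1-x}\{z\Phi(z)+\phi(z)\}^2=1 .$$
Solving it gives the following limits of $\widehat s_{t1}/t$, the share of available lags that are selected.

| | $\delta=1/4$ | $\delta=1/2$ | $\delta=1$ | $\delta=2$ |
|---|---|---|---|---|
| $x=0.25$ | 1.00 | 0.99 | 0.93 | 0.81 |
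| $x=0.50$ | 0.97 | 0.89 | 0.75 | 0.59 |
| $x=0.90$ | 0.65 | 0.52 | 0.41 | 0.31 |

### 3.2. Inference in Step 2

Define
$$Q=\Gamma_0\int_0^1h^2,\qquad \Omega=\Gamma_0^{-1}\frac{\int_0^1h^2\sigma^2}{(\int_0^1h^2)^2},\qquad \bar\kappa(x)=\frac1{1-x}\int_x^1\kappa(y)\,dy .$$

**Theorem 3.3 (Limit Distributions).** Let Assumptions 3.1–3.3 hold and $T/N\to\delta\in(0,\infty)$.

(i) $\sqrt{NT}(\widehat\theta-\theta^0)\to_d\mathrm N(B,\Omega)$, where
$$B=\delta^{-1/2}Q^{-1}\int_0^1\operatorname{diag}\{p_1(x),\dots,p_d(x)\}\,H\bar\kappa'(x)\,dx .$$

(ii) If $d\delta<1$, then $\sqrt{NT}(\widehat\theta_{AB}-\theta^0)\to_d\mathrm N(B_{AB},\Omega)$, where $B_{AB}=-d\sqrt\delta\,Q^{-1}H\int_0^1\bar\kappa$.

(iii) AB-LASSO-M has $o_P(m)$ nonzero penalized coefficients, and $\sqrt{NT}(\widehat\theta_M-\theta^0)\to_d\mathrm N(0,\Omega)$.

Part (ii) is included for comparison. For constant $h$ and $\kappa$ it is the bias found by Alvarez and Arellano (2003) and Phillips (2026). The modification in (iii) adapts the idea of Hayakawa (2009).

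**Remark 3.1 (Why AB-LASSO Works under Stationarity).** Each instrument selected in period $t$ adds $\chi_t=\operatorname{Cov}(\Delta X_{it},\Delta\varepsilon_{it})$ to the mean of the score. If $\kappa$ is constant, then $\chi_t=O((T-t)^{-2})$, so the bias of AB comes from the last few periods. These are the periods in which the first step is noisy and Theorem 3.2(ii) applies. Thus $B=0$, in agreement with the centered limit of CFHW, although of order $T^2$ moment conditions are kept. ∎

**Remark 3.2 (When It Does Not).** In Example 3.2, $\bar\kappa'=1/2$, so
$$B=\frac{\sqrt\delta}4\ \operatorname{plim}\frac{\widehat m}m>0 .$$
The conditions of CFHW on the data generating process therefore do not imply a centered limit.

In Example 3.1, $B\ne0$ whenever the error variance is strictly monotone in time. By Theorem 3.2(iii), the bound $p_1(x)\le\delta x$ and integration by parts,
$$\lim_{\delta\to0}\frac B{B_{AB}}=1-\frac{\sigma^2(1)}{\int_0^1\sigma^2(y)\log\{1/(1-y)\}\,dy}.$$
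For $\sigma^2(y)=e^{ay}$ this tends to $-\infty$ as $a\to\infty$. When volatility rises at the end of the sample, selection can reverse the sign of the bias and increase its size by an arbitrary factor. ∎

## 4. Concluding Remarks

With heterogeneous unit effects, AB-LASSO uses a number of moment conditions of the same order as AB. Its bias reduction comes from pruning the final periods, which suffices when $\kappa$ is constant but not in general. An unpenalized running mean costs $d$ regressors per period and restores a centered limit with the same variance.

Theorems 3.2 and 3.3 rely on Gaussian shocks and on equal, non-random penalties. They do not cover $L_t\gtrsim\sqrt N$, which includes $\lambda_t\asymp\sqrt{N\log(1+t)}$ with unit weights when $T\asymp N$. We have also not treated collinear unit effects, or the limit distributions of the post-LASSO and cross-fitted estimators.

## Appendix A. Technical Proofs

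### A.1. Auxiliary Results

Fix $k$, write $j=T-t$, and drop the index $t$ where possible. Bold data symbols stack the units and are centered across units, which removes the intercept and the time effects. Under Assumption 3.2 we express centered vectors in an orthonormal basis of the complement of $(1,\dots,1)^\top$. The shocks then have $n=N-1$ i.i.d. rows with their original law. Let $\mathcal F_t$ be generated by the shocks $(v_{is},\varepsilon_{is})$ with $s<t$.

The design in (1) is $\mathbf X=\mathbf U+\boldsymbol\mu J$, where $\mathbf U=(\mathbf u_1,\dots,\mathbf u_t)$ and $J=(I_d,\dots,I_d)$. Let $\Sigma$ be the variance of $(u_{i1}^\top,\dots,u_{it}^\top)^\top$. We call the coordinates $(s,k)$, $s\le t$, the *own lags*. Their indicator is $\iota=J^\top e_k$, and $\mathbf e$ is the unit vector of coordinate $(t,k)$.

We use four published results.

**(F1)** (Tibshirani and Taylor, 2012; Tibshirani, 2013.) The LASSO fit and residual $\mathbf r$ are 1-Lipschitz in the response. For almost every response, the divergence of the fit is the rank of the active columns, which is at most $\#\{l:|(\mathbf X^\top\mathbf r)_l|=\lambda/2\}$. If $\mathbf X$ has a density and $\lambda>0$, the solution is almost surely unique and has linearly independent active columns.

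By partialling out, $d$ unpenalized columns preserve the Lipschitz properties and add at most $d$ to the bound on the divergence.

**(F2)** (Bellec and Zhang, 2021, Theorem 2.1.) If $\zeta\sim\mathrm N(0,\sigma_\zeta^2I_n)$ and $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$\mathrm E(\zeta^\top f(\zeta)-\sigma_\zeta^2\operatorname{div}f(\zeta))^2=\sigma_\zeta^2\mathrm E|f(\zeta)|_2^2+\sigma_\zeta^4\mathrm E\operatorname{tr}\{\nabla f(\zeta)^2\}.$$

**(F3)** (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3.) Let $G,g,g'$ be independent with standard Gaussian entries. Let $\varphi(w,r)$ be continuous and convex-concave on a product of compact convex sets. Put
$$V=\min_w\max_r\{r^\top Gw+\varphi\},\qquad V^*=\min_w\max_r\{|w|_2\,g^\top r+|r|_2\,g'^\top w+\varphi\}.$$
Then $\mathrm P(V<c)\le2\mathrm P(V^*\le c)$ and $\mathrm P(V>c)\le2\mathrm P(V^*\ge c)$ for every $c$.

**(F4)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) Let $\mathbf U$ be $n\times p$ with i.i.d. $\mathrm N(0,\Sigma)$ rows. With probability tending to one, for all $b$,
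$$n^{-1/2}|\mathbf Ub|_2\ge\tfrac14|b|_\Sigma-9\{\max_l\Sigma_{ll}\log(p)/n\}^{1/2}|b|_1 .$$

**Lemma A.1 (Moments).** Let $H_l=H(I-A^l)$. Under Assumption 3.1 the following hold for some $\varrho<1$.

(i) The eigenvalues of $\Sigma$ are bounded above and away from zero. Also $\|u_{is}-h_s\tilde u_{is}\|_2\lesssim1/T$, and the blocks of $\Sigma$ satisfy $\Sigma_{ss'}=h_sh_{s'}\Gamma_{s-s'}+O(\varrho^{|s-s'|}/T)$.

(ii) The response in (1) is $\mathbf W=\mathbf u_ta+\boldsymbol\xi$, where $|a-e_k|_2\lesssim1/j$ and
$$\xi_i=-\frac{c_t}j\sum_{s=t}^{T-1}h_s\,e_k^\top H_{T-s}v_{is}$$
has variance $\sigma_\xi^2\asymp1/j$. If $t/T\to x\in(0,1)$ and $T/N\to\delta>0$, then $N\sigma_\xi^2\to\varsigma^2$.

(iii) Under Assumption 3.2, $\chi_t=G_{t+1}-G_t$, where $G_t=(j+1)^{-1}\sum_{s=t}^TH_{T-s}\kappa(s/T)$. Moreover $\chi_t=\chi_t^\circ+O(j^{-2})$, where $|\chi_t^\circ|_2\lesssim1/T$, and $T\chi_t^\circ\to H\bar\kappa'(x)$ if $t/T\to x\in(0,1)$.

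*Proof.* (i) The vectors $u_{i1},u_{i2}-Au_{i1},\dots,u_{it}-Au_{i,t-1}$ are uncorrelated with well-conditioned variances. This transformation and its inverse have bounded norms, which gives the eigenvalue bounds. The approximations follow from $u_{is}=\sum_{l\ge0}A^lh_{s-1-l}v_{i,s-1-l}$ and $|h_{s-1-l}-h_s|\lesssim(l+1)/T$.

(ii) Iterating the recursion gives the decomposition, with $a=c_t(I-j^{-1}\sum_{l=1}^jA^l)^\top e_k$. The variance claims hold because $H_l$ is invertible for $l\ge1$, $H_l\to H$, and $\Lambda=H\operatorname{Var}(v_{it})H^\top$.

(iii) By (ii),
$$\chi_t=\frac1{j+1}\Big\{\frac1j\sum_{s>t}H_{T-s}\kappa(s/T)-H_j\kappa(t/T)\Big\}=G_{t+1}-G_t .$$
Define $\chi_t^\circ$ by replacing every $H_l$ with $H$. The error is $O(j^{-2})$. The remaining claims follow from the Lipschitz property of $\kappa$ and $\bar\kappa'(x)=\{\bar\kappa(x)-\kappa(x)\}/(1-x)$. ∎

**Lemma A.2.** Let $(\zeta_i,\epsilon_i)$, $i\le n$, be i.i.d. centered Gaussian pairs with variances $\sigma_\zeta^2>0$ and $\sigma_\epsilon^2$, and covariance $\chi$. If $f$ is 1-Lipschitz, then
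$$\mathrm E\{\epsilon^\top f(\zeta)-\chi\operatorname{div}f(\zeta)\}^2\le\sigma_\epsilon^2\{\mathrm E|f(\zeta)|_2^2+n\sigma_\zeta^2\}.$$

*Proof.* Write $\epsilon=(\chi/\sigma_\zeta^2)\zeta+\epsilon^\perp$ with $\epsilon^\perp$ independent of $\zeta$. The two resulting terms are uncorrelated. By (F2), their second moments add up to at most $\sigma_\epsilon^2\mathrm E|f(\zeta)|_2^2+n\chi^2$. ∎

**Lemma A.3.** Let Assumption 3.1 hold, with $\lambda_t\ge0$ non-random and $\omega_{ts}=1$. For the response $\mathbf W$ or $\mathbf u_ta$, with or without the unpenalized mean,
$$\mathrm E|\mathbf r|_2^2\lesssim E_t:=N\tau_t^2+\lambda_t .$$

*Proof.* Compare the minimum with the value of the objective at the fit $(\mathbf X_t-\bar{\mathbf X}_t)a=(\mathbf u_t-\bar{\mathbf u}_t)a$. Its coefficients have bounded $\ell_1$-norm, and $\mathrm E|\bar{\mathbf u}_ta|_2^2\lesssim N/t$. ∎

Finally, we write the slopes as $\pi=\mathbf e-b$ and put
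$$D=Jb-e_k,\qquad P(b)=|\mathbf e-b|_1-2 .$$
Then $\mathbf U\mathbf e-\mathbf X\pi=\mathbf Ub+\boldsymbol\mu D$, $\ \iota^\top b=1+D_k$, and $|\boldsymbol\mu D|_2^2\asymp N|D|_2^2$.

**Lemma A.4.** If $b$ is a probability vector on the own lags, then $D=0$ and $P(b)\le0$. If $|y|_\infty\le1$ and $y\ge0$ on the own lags, then for every $b$,
$$P(b)\ge-|D|_2-2|b|_2-y^\top b .$$

*Proof.* The first claim follows from the triangle inequality. For the second, let $y^*=\iota-y-(2-\mathbf e^\top y)\mathbf e$. Then $|y^*|_\infty\le1$ and $\mathbf e^\top y^*=-1$. Hence $|\mathbf e-b|_1\ge y^{*\top}(b-\mathbf e)\ge\iota^\top b-y^\top b-2|b|_2+1$. ∎

### A.2. Proofs for Section 3.1

**Proof of Theorem 3.1.** By bounded convergence, it suffices to show that only $o_P(T)$ own lags are dropped when $t/T\to x\in(0,1)$.

Before centering, the matrix $G=(\boldsymbol\xi/\sigma_\xi,\mathbf U\Sigma^{-1/2})$ has $dt+1=o(N)$ columns. Its rows are i.i.d., isotropic and uniformly sub-Gaussian. Thus $G^\top G/N-I\to_P0$ in operator norm (Vershynin, 2018, Theorem 4.6.1). The projection of $G$ on the span of the constant and $\boldsymbol\mu$ has expected squared Frobenius norm $O(T)=o(N)$. Since $|a-e_k|_2=o(\sigma_\xi)$, it follows that, uniformly in $b$,
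$$N^{-1}|\mathbf W-\mathbf X(\mathbf e-b)|_2^2=\{1+o_P(1)\}\{\sigma_\xi^2+|b|_\Sigma^2+N^{-1}|\boldsymbol\mu D|_2^2\}.\tag{A.1}$$

Let $b^0$ be the probability vector on the own lags with entries $\nu h_s^{-2}$, so that $\nu\asymp1/T$. Let $\widehat b$ be a minimizer, with associated $\widehat D$, and put $\epsilon=|\widehat b-b^0|_2+|\widehat D|_2$. Lemma A.1(i) gives $|\Sigma b^0-\nu J^\top\Lambda e_k|_2\lesssim1/T$. As $J(\widehat b-b^0)=\widehat D$,
$$|\widehat b|_\Sigma^2-|b^0|_\Sigma^2=|\widehat b-b^0|_\Sigma^2+O(\epsilon/T).\tag{A.2}$$

The penalty at $b^0$ exceeds that at $\widehat b$ by at most $o_P(N/\sqrt T)(\epsilon+T^{-1/2})$. In case (a), this follows from Lemma A.4 with $y=0$ and $\lambda_t=o_P(N/\sqrt T)$. In case (b), it follows from $\max_s\lambda_t\omega_{ts}=o_P(N/T)$ and $|\widehat b-b^0|_1\le\sqrt{dt}\,\epsilon$.

Now compare the objective at $\widehat b$ and at $b^0$. Using (A.1), (A.2) and $\sigma_\xi^2+|b^0|_\Sigma^2\lesssim1/T$, we obtain
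$$\epsilon^2\le o_P(T^{-1/2})(\epsilon+T^{-1/2}).$$
Hence $|\widehat b-b^0|_2^2=o_P(1/T)$. Each dropped own lag $s<t$ contributes $\nu^2h_s^{-4}\asymp T^{-2}$ to this quantity, so there are $o_P(T)$ of them. ∎

**Proof of Lemma 3.1.** The symbol $f(\omega)=\sum_l\Gamma_{l,kk}e^{-\mathrm il\omega}$ lies between two positive constants. Since the shift is unitary, $\mathrm E(\beta\mathcal A\beta')$ is an equivalent inner product on $L^2$. The maximizer $\beta_z$ in (2) is the projection, in this inner product, of $\mathcal A^{-1}Z+z/\Lambda_{kk}$ on the non-negative cone. It is therefore Lipschitz in $z$, and
$$\mathcal A\beta_z\ge Z+z,\qquad \psi(z)=\mathrm E(\beta_z\mathcal A\beta_z)=\mathrm E\{\beta_z(Z+z)\}.\tag{A.3}$$
As a maximum of affine functions, $\psi$ is convex, and it has the continuous subgradient $2\mathrm E\beta_z$. Thus
$$\psi'(z)=2\mathrm E\beta_z,\qquad F(z)=\mathrm E(\beta_zZ).\tag{A.4}$$

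Since $Z$ is unbounded, (A.3) shows that $\beta_z$ is not constant. Hence $\psi'>0$, and $\psi(z)>z_+^2/\Lambda_{kk}$, the maximum over constants. The Cauchy-Schwarz inequality gives $\Lambda_{kk}\mathrm E\beta_z=\mathrm E(\beta_z\mathcal A1)\le(\psi\Lambda_{kk})^{1/2}$. Therefore $z\mathrm E\beta_z<\psi(z)$, that is, $F>0$.

By (A.3), $\|\beta_z\|_2\lesssim\|(Z+z)_+\|_2$, which gives the limits as $z\to-\infty$. As $z\to\infty$, the negative part of $\mathcal A^{-1}Z+z/\Lambda_{kk}$ vanishes in $L^2$, so its distance from $\beta_z$ does too. Then $F(z)\to\mathrm E(Z\mathcal A^{-1}Z)$. This equals one because $Z$ has spectral density $f/2\pi$. ∎

In the next two lemmas the assumptions of Theorem 3.2(i) hold, and $M=\Psi'/2$. Let $\mathbf z\sim\mathrm N(0,\Sigma)$ be the vector $(u_1^\top,\dots,u_t^\top)^\top$ of an additional independent unit.

**Lemma A.5 (Primal and Dual Vectors).** For every $z$ there are random vectors $b^z,q\in\mathbb R^{dt}$ with the following properties. The vector $b^z$ is non-negative and supported on the own lags. The vector $q$ is non-negative on the own lags, and its squared entries are uniformly integrable. In probability,
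$$\frac{\iota^\top b^z}n\to M(z),\qquad\frac{\mathbf z^\top b^z}n\to\Psi(z)-zM(z),\qquad\frac{|b^z|_\Sigma^2}n\to\Psi(z),\qquad\frac{|\Sigma b^z-\mathbf z-z\iota-q|_2^2}n\to0 .$$

*Proof.* Let $w_\zeta=\sum_l\Gamma_le_k\,\beta_\zeta\circ S^{-l}$, whose $k$-th entry is $\mathcal A\beta_\zeta$. Define the $s$-th blocks
$$b_s^z=h_s^{-1}(\beta_{z/h_s}\circ S^s)\,e_k,\qquad q_s=h_s(w_{z/h_s}-\tilde u_0)\circ S^s-ze_k .$$
The sign of $q_{s,k}$ follows from (A.3). Up to shifts, the $q_s$ lie in a compact subset of $L^2$, which gives uniform integrability.

By Lemma A.1(i) and the Lipschitz property of $\zeta\mapsto\beta_\zeta$,
$$\|(\Sigma b^z)_s-h_sw_{z/h_s}\circ S^s\|_2+\|\mathbf z_s-h_s\tilde u_0\circ S^s\|_2\lesssim1/T+\varrho^s+\varrho^{t-s}.$$
This proves the fourth limit.

If $y\mapsto f_y\in L^1$ is continuous, then $n^{-1}\sum_{s\le t}f_{s/T}\circ S^s\to\delta\int_0^x\mathrm Ef_y\,dy$ in $L^1$. To see this, approximate by step functions and use the ergodic theorem. With $\beta=\beta_{z/h(y)}$, apply this fact to $\beta/h(y)$, $\beta Z$ and $\beta\mathcal A\beta$. Together with the last display, (A.3) and (A.4), it gives the first three limits. ∎

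Define
$$R(\varsigma)=\max_{z:\Psi(z)\le1}\big\{z+\varsigma\sqrt{1-\Psi(z)}\big\}.$$
The objective is concave, and its first-order condition is (3). At the root, which is continuous in $\varsigma$, the envelope theorem gives
$$\sqrt{1-\Psi}=\varsigma M,\qquad R=z+\varsigma^2M,\qquad R'(\varsigma)=\varsigma M.\tag{A.5}$$

**Lemma A.6 (Optimal Value).** For each $\vartheta>0$,
$$V(\vartheta):=\min_b\big\{|\vartheta\boldsymbol\xi+\mathbf Ub+\boldsymbol\mu D|_2^2+\lambda P(b)\big\}\to_PR(\vartheta\varsigma)_+^2 .$$

*Proof.* We use only that $\boldsymbol\xi$ is an isotropic Gaussian vector independent of $\mathbf U$ with $|\boldsymbol\xi|_2\to_P\varsigma$. We may therefore take $\vartheta=1$. By Assumption 3.3, $\lambda\to\infty$ and $\lambda=o(\sqrt n)$.

*Step 1: Reduction.* Comparison with $\pi=0$ shows that the minimizer and its residual have norm $o_P(n)$. Restrict the problem to $|b|_2\le n$, and replace the loss $|y|_2^2$ by $\max_{|r|_2\le n}(2r^\top y-|r|_2^2)$. With probability tending to one, the new convex problem agrees with the old one near the minimizer, so it has the same value. By (F3), applied conditionally on $\boldsymbol\xi$, it suffices to find the limit of
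$$V^*=\min_{|b|_2\le n}\ \max_{0\le\eta\le n}\big[2\eta\{\ell(b)-\mathbf z^\top b\}-\eta^2+\lambda P(b)\big],\qquad\ell(b)=\big|\boldsymbol\xi+|b|_\Sigma\,g+\boldsymbol\mu D\big|_2 ,$$
where $g\sim\mathrm N(0,I_n)$. The vectors $\boldsymbol\xi$ and $g$ and the column space of $\boldsymbol\mu$ are asymptotically orthogonal. Hence, uniformly in $b$,
$$\ell(b)^2=\{1+o_P(1)\}\{\varsigma^2+n|b|_\Sigma^2+|\boldsymbol\mu D|_2^2\}.\tag{A.6}$$
Let $z$ be the root of (3), and evaluate $\Psi$ and $M$ there. Note that $0<\Psi<1$.

*Step 2: Upper bound.* Take $b=b^z/\iota^\top b^z$, so that $D=0$ and $P(b)\le0$. By Lemma A.5, (A.5) and (A.6),
$$\ell(b)\to_P(\varsigma^2+\Psi/M^2)^{1/2}=1/M,\qquad \mathbf z^\top b\to_P\Psi/M-z .$$
The difference tends to $z+\varsigma^2M=R$. Thus $V^*\le R_+^2+o_P(1)$.

*Step 3: Lower bound.* Fix $\eta>0$ and a small $\epsilon>0$. Choose $\epsilon'>0$ so that the vector $(\sqrt{1-\Psi}-\epsilon,\sqrt\Psi+\epsilon',\epsilon')$ has norm less than one. By (A.6) and Cauchy-Schwarz, with probability tending to one and for all $b$,
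$$\ell(b)\ge(\sqrt{1-\Psi}-\epsilon)\varsigma+(\sqrt\Psi+\epsilon')\sqrt n\,|b|_\Sigma+\epsilon'|\boldsymbol\mu D|_2 .$$
Let $\check q$ be $q$ with its entries truncated at $\pm\lambda/(2\eta)$. Since $\lambda\to\infty$, uniform integrability gives $|\check q-q|_2=o_P(\sqrt n)$. Lemma A.4 with $y=2\eta\check q/\lambda$ yields
$$\lambda P(b)\ge-\lambda|D|_2-2\lambda|b|_2-2\eta\,\check q^\top b .$$
By Lemma A.5, uniformly in $b$,
$$(\mathbf z+\check q)^\top b=b^\top\Sigma b^z-z\iota^\top b+o_P(\sqrt n)|b|_2\le\{\sqrt\Psi+o_P(1)\}\sqrt n\,|b|_\Sigma-z+|z|\,|D|_2 .$$
Combining the three displays, the objective at $(b,\eta)$ is at least
$$2\eta(R-\epsilon\varsigma)-\eta^2+\big[2\eta\{\epsilon'-o_P(1)\}\sqrt n\,|b|_\Sigma-2\lambda|b|_2\big]+\big[2\eta\epsilon'|\boldsymbol\mu D|_2-(2\eta|z|+\lambda)|D|_2\big].$$
As $\lambda=o(\sqrt n)$, both brackets are non-negative for all $b$ with probability tending to one. The result follows because $\epsilon$ is arbitrary and $\sup_{\eta>0}(2\eta R-\eta^2)=R_+^2$. ∎

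**Proof of Theorem 3.2.** (i) Let $\mathbf r$ be the residual in the problem defining $V(1)$. Inserting its minimizer in the problem defining $V(\vartheta)$ gives
$$V(\vartheta)\le V(1)+2(\vartheta-1)\boldsymbol\xi^\top\mathbf r+(\vartheta-1)^2|\boldsymbol\xi|_2^2 .$$
Take $\vartheta=1\pm\epsilon$, apply Lemma A.6, and let $\epsilon\downarrow0$. By (A.5), $\boldsymbol\xi^\top\mathbf r\to_P\varsigma^2MR_+$.

The actual response differs from $\mathbf U\mathbf e+\boldsymbol\xi$ by $\mathbf u_t(a-e_k)$, which has norm $o_P(1)$. By (F1), the same limit holds for the actual residual, which we now call $\mathbf r$.

Given $\mathcal F_t$, this residual is a 1-Lipschitz function of $\boldsymbol\xi$ with divergence $n-\widehat s_{tk}$. Lemmas A.2 and A.3 give
$$\mathrm E\{\boldsymbol\xi^\top\mathbf r-\sigma_\xi^2(n-\widehat s_{tk})\}^2\lesssim\sigma_\xi^2E_t\to0 .$$
Therefore
$$1-\widehat s_{tk}/n\to_PMR_+=(1-\Psi+zM)_+ .$$
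Since $\Psi-zM=\delta\int_0^xF(z/h(y))\,dy$, this is the claim.

(ii) Now $\sigma_\xi\asymp1$ and $\lambda\gtrsim\sqrt{n\log n}$. We have $|\mathbf X\widehat\pi|_2\le|\mathbf W|_2$ and $\lambda|\widehat\pi|_1\le|\mathbf W|_2^2=O_P(n)$. Projecting $\mathbf X$ on the complement of the columns of $\boldsymbol\mu$ leaves $n-d$ i.i.d. $\mathrm N(0,\Sigma)$ rows. Then (F4) gives $|\widehat\pi|_2=O_P(1)$.

The entries of $n^{-1/2}\mathbf X^\top\boldsymbol\xi$ have bounded fourth moments. The vector of their excesses in absolute value over a level $K$ therefore has norm $O_P(\sqrt n/K)$. With $K=(\log n)^{1/4}$,
$$|\boldsymbol\xi^\top\mathbf X\widehat\pi|\le K\sqrt n\,|\widehat\pi|_1+O_P(n/K)|\widehat\pi|_2=o_P(n).$$
By Lemma A.2, $\sigma_\xi^2\widehat s_{tk}=\boldsymbol\xi^\top\mathbf X\widehat\pi+O_P(\sqrt n)=o_P(n)$.

(iii) The left side of (3) is $\delta$ times a function free of $\delta$, so $z_k(x)\to\infty$ as $\delta\to0$. As $x\to1$, we have $\varsigma\to\infty$ and $\Psi'(z_k(x))\le2/\varsigma$, so $z_k(x)\to-\infty$. Now apply Lemma 3.1.

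(iv) We have $\widehat m\ge\sum_t\widehat s_{t1}$, with equality if $d=1$. By (i) and bounded convergence, $(NT)^{-1}\sum_t\widehat s_{t1}\to_P\int_0^1p_1>0$. If $d=1$, then $\widehat s_{t1}\le t$ implies $p_1(x)\le\delta x$. By (iii), this inequality is strict near $x=1$. ∎

### A.3. Proofs for Section 3.2

For any of the three estimators, let $\mathrm{df}_{tk}\le n$ be the divergence of the first-step fit with respect to its response. Put $\mathrm{df}_t=\operatorname{diag}(\mathrm{df}_{t1},\dots,\mathrm{df}_{td})$.

**Lemma A.7 (Expansion).** Under the assumptions of Theorem 3.3, each of the three estimators satisfies
$$\sqrt{NT}(\widehat\theta-\theta^0)=\{Q+o_P(1)\}^{-1}\Big\{Z_{NT}+\frac1{\sqrt{NT}}\sum_{t=1}^{T-1}\mathrm{df}_t\,\chi_t\Big\},\qquad Z_{NT}\to_d\mathrm N(0,Q\Omega Q).$$

*Proof.* Fix $k$. Let $f_t(\zeta)$ be the fit for the response $\mathbf u_ta_t+\zeta$, minus $\mathbf u_ta_t$. This map is $\mathcal F_t$-measurable and 1-Lipschitz. By Lemma A.3, $\mathrm E|f_t(\zeta)|_2^2\lesssim E_t$ whenever $\mathrm E|\zeta|_2^2\lesssim n/j$. Since $\sum_t\tau_t\lesssim\sqrt T$, we have $\mathcal E:=\sum_tE_t\lesssim N\sqrt T$.

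Both $\widehat X_{it}$ and $\Delta\widetilde X_{it}$ thus differ from the centered $u_{it}$ by terms whose total mean square is $o(NT)$. Consequently $(NT)^{-1}\sum_{i,t}\widehat X_{it}\Delta\widetilde X_{it}^\top\to_PQ$.

With $\bar{\boldsymbol\varepsilon}_t=j^{-1}\sum_{s>t}\boldsymbol\varepsilon_s$, the $k$-th element of the score is
$$\sum_tc_t\{\mathbf u_ta_t+f_t(\boldsymbol\xi_t)\}^\top(\boldsymbol\varepsilon_t-\bar{\boldsymbol\varepsilon}_t).$$

*Step 1: The leading term.* The martingale $\sum_t\{\mathbf u_t(c_ta_t-e_k)\}^\top\boldsymbol\varepsilon_t$ has variance $O(N)$. The sum
$$\sum_tc_t(\mathbf u_ta_t)^\top\bar{\boldsymbol\varepsilon}_t=\sum_s\boldsymbol\varepsilon_s^\top\sum_{t<s}\frac{c_t\mathbf u_ta_t}{T-t}$$
is also a martingale. By Lemma A.1(i), its variance is $\lesssim N\sum_s\sum_{t<s}(T-t)^{-2}\lesssim N\log T$.

What remains is the $k$-th element of $\sum_i\sum_tu_{it}\varepsilon_{it}$. The vectors $T^{-1/2}\sum_tu_{it}\varepsilon_{it}$ are i.i.d. centered Gaussian quadratic forms, with variance tending to $\Gamma_0\int_0^1h^2\sigma^2=Q\Omega Q$. Their fourth moments are therefore bounded, and Lyapunov's theorem applies.

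*Step 2: The future errors.* Apply Lemma A.2 given $\mathcal F_t$, then the triangle and Cauchy-Schwarz inequalities:
$$\Big\|\sum_tc_t\{f_t(\boldsymbol\xi_t)^\top\bar{\boldsymbol\varepsilon}_t-\mathrm{df}_{tk}\operatorname{Cov}(\xi_{it},\bar\varepsilon_{it})\}\Big\|_2\lesssim\sum_t\sqrt{E_t/j}\lesssim\sqrt{\mathcal E\log T}=o(\sqrt{NT}).$$

*Step 3: The current error.* Split the periods into consecutive blocks of length at most $\ell=\lceil T/\log^3T\rceil$, with $O(\log^3T)$ blocks in all. Write $\boldsymbol\xi_t=\boldsymbol\xi_t'+\boldsymbol\xi_t''$, where $\boldsymbol\xi_t'$ contains the shocks in the block of $t$ and $\boldsymbol\xi_t''$ the later ones. The entries of $\boldsymbol\xi_t'$ have variance $\lesssim\ell/j^2$.

Given $\mathcal F_t$ and $\boldsymbol\xi_t''$, apply Lemma A.2 to $\zeta\mapsto f_t(\zeta+\boldsymbol\xi_t'')-f_t(\boldsymbol\xi_t'')$. This gives
$$\big\|\{f_t(\boldsymbol\xi_t)-f_t(\boldsymbol\xi_t'')\}^\top\boldsymbol\varepsilon_t-\mathrm{df}_{tk}\operatorname{Cov}(\xi_{it},\varepsilon_{it})\big\|_2\lesssim\sqrt{N\ell}/j .$$
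The sum of these bounds over $t$ is $O(\sqrt{N\ell}\log T)=o(\sqrt{NT})$.

Within a block, and given the shocks after it, the terms $c_tf_t(\boldsymbol\xi_t'')^\top\boldsymbol\varepsilon_t$ are martingale differences. Their sum has second moment $\lesssim\sum_{t\in\text{block}}E_t$. By Cauchy-Schwarz over the blocks, the total has $L^2$-norm $\lesssim(\mathcal E\log^3T)^{1/2}=o(\sqrt{NT})$.

Since $c_t\operatorname{Cov}(\xi_{it},\varepsilon_{it}-\bar\varepsilon_{it})$ is the $k$-th element of $\chi_t$, the three steps prove the lemma. ∎

**Proof of Theorem 3.3.** (i) By (F1), $\mathrm{df}_{tk}=\widehat s_{tk}$. Decompose $\chi_t$ as in Lemma A.1(iii). Theorem 3.2(ii) and dominated convergence over $j$ give $\sum_j\mathrm E(\widehat s_{T-j,k}/N)\,j^{-2}\to0$. Theorem 3.2(i) and dominated convergence over $x$ give
$$\frac1T\sum_t\frac{\widehat s_{tk}}N\,T\chi_{t,k}^\circ\to_P\int_0^1p_k(x)\,e_k^\top H\bar\kappa'(x)\,dx .$$
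As $N/\sqrt{NT}\to\delta^{-1/2}$, Lemma A.7 yields the claim.

(ii) Here $\mathrm{df}_{tk}=dt$ for large $N$. Since $G_T=0$, summation by parts gives
$$T^{-1}\sum_tt\chi_t=-T^{-1}\sum_{t<T}G_t\to-H\int_0^1\bar\kappa .$$
Now apply Lemma A.7.

(iii) The residual is orthogonal to $\bar{\mathbf X}_t$. Also $\mathbf X-\bar{\mathbf X}_tJ=\mathbf U(I-J^\top J/t)$, where $J^\top J/t$ is an orthogonal projection. Hence $|\mathbf X^\top\mathbf r|_2\le|\mathbf U^\top\mathbf r|_2=O_P(\sqrt N)|\mathbf r|_2$.

Every nonzero penalized coefficient satisfies $|(\mathbf X^\top\mathbf r)_l|=\lambda_t/2$. By Lemma A.3, the number of columns satisfying this equality is at most
$$\frac{4|\mathbf X^\top\mathbf r|_2^2}{\lambda_t^2}=O_P\Big(\frac{NE_t}{\lambda_t^2}\Big)=N\,O_P(L_t^{-2}+\lambda_t^{-1}).$$
This is $o_P(N)$ whenever $t/T\to x\in(0,1]$. The bound on the number of nonzero coefficients follows by bounded convergence. By (F1), $\mathrm{df}_{tk}=o_P(N)$ along the same sequences, so the argument for (i) applies with $p_k=0$. ∎
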